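\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\cat}[1]{\mathbf{#1}}
\newcommand{\lensto}{\leftrightarrows}
\newcommand{\Lift}{\mathop{\triangleright}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

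\title{A gap in the slack of Lyapunov certificates\\ via the entropy of wiring diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the assume-guarantee calculus of Capucci and Myers, a network of open ODEs is proved input-to-state stable (ISS) by adding up Lyapunov functions of its components. The wiring is paid for with a part of their decay, called \emph{slack}. We ask how much slack a network needs. We treat global ISS, with assumptions depending on inputs only, on any finite wiring graph without self-loops. We show that the values below $1$ taken by the least slack, an infimum over all certificates, are exactly $0$ and those in $[1/\rho,1)$, where $\rho$ is the spectral radius of the graph. The least slack is $0$ precisely when the network satisfies a Lyapunov form of the nonlinear small-gain condition. Each of the other values is realized by a linear network, for which we compute it as $e^{-h}$, with $h$ the entropy rate of a Markov chain on the graph.

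The same threshold decides when slack can be replaced by a cartesian lens construction. We give a sound, slack-free, cartesian fibration of tangencies which certifies every network of least slack $0$, and we show that no sound cartesian fibration of tangencies certifies our linear networks from their components. Such a fibration can therefore replace the slack calculus on a given graph if and only if no two distinct cycles of the graph share a vertex.
\end{abstract}

\section{Introduction}

A compositional proof of stability gives each component of a network a contract, and then checks that the wiring respects the contracts. For safety properties this check either passes or fails. For Lyapunov functions it has a cost, since each component must spend some of its own decay to absorb what the others feed into it.

Capucci and Myers \cite{CM} make this cost explicit. A component $\dot x=u_i(x,a)$ with output $v_i(x)$ is certified by a Lyapunov function $\varphi_i$, an assumption $\alpha_i$ and a guarantee $\gamma_i$ when
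\begin{equation}\label{box}\tag{BOX}
  \gamma_i(v_i(x))\le\varphi_i(x),
  \qquad
  \de\varphi_i(u_i(x,a))+\varphi_i(x)\le\alpha_i(a)+\lambda_i(\varphi_i(x)).
\end{equation}
A wiring $w^\sharp$, which computes the inner inputs from the inner outputs $o$ and an outer input $a$, is certified when
\begin{equation}\label{wire}\tag{WIRE}
  \sum_i\alpha_i(w^\sharp_i(o,a))\le\alpha(a)+\kappa\Big(\sum_j\gamma_j(o_j)\Big).
\end{equation}
The comparison functions $\lambda_i$ and $\kappa$ are the \emph{slacks}. If $\lambda$ is their sum, then $\varphi=\sum_i\varphi_i$ satisfies $\dot\varphi\le-\varphi+\lambda(\varphi)+\alpha(a)$. Slack is one of the reasons given in \cite[Appendix~A]{CM} for why this calculus, unlike its Boolean counterpart, is not obtained by taking lenses in a \emph{fibration of tangencies}.

In \cite{CM}, slack belongs to a certificate. In this paper we attach it to the network: the \emph{least slack} $s(\Net)$ is the infimum of the $c$ for which some certificate has $\lambda\le c\cdot\id$. \emph{Which values can the least slack take?} One might expect it to grow continuously with the strength of the coupling. Consider, however, four scalar systems on a ring with one negative link:
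\begin{equation}\label{eq:ring}
  \dot x_i=-x_i+\tfrac t2\,(\epsilon_{i-1}x_{i-1}+\epsilon_ix_{i+1}),
  \qquad i\in\Z/4,\quad(\epsilon_0,\epsilon_1,\epsilon_2,\epsilon_3)=(-1,1,1,1).
\end{equation}
This network is exponentially stable for $0\le t<\sqrt2$. We will see that its least slack is $0$ for $t<1$, and is $1/2$ at $t=1$. Moreover, no choice of components on this ring, linear or not, has least slack strictly between $0$ and $1/2$.

The $2$ here is the spectral radius of the ring. For global ISS on any finite graph without self-loops, of spectral radius $\rho$, we prove that the least slacks below $1$ form exactly the set
\begin{equation}\label{eq:spectrum}
  \{0\}\cup[1/\rho,\,1),
\end{equation}
where the interval is empty if $\rho\le1$ (Theorem~\ref{thm:main}). The value $0$ characterizes the networks with a small-gain certificate (Theorem~\ref{thm:gap}). The other values come from linear networks whose couplings are the transition probabilities of a Markov chain, multiplied by conflicting phases. Their least slack, over all nonlinear certificates, is $e^{-h}$ for $h$ the entropy rate of the chain (Theorem~\ref{thm:entropy}). The gap ends at $1/\rho$ because $\log\rho$ is the largest entropy rate that the graph supports.

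The gap also has a categorical meaning. Below it, slack can be dropped: taking maxima in place of sums gives a cartesian fibration of tangencies which certifies every network of least slack $0$. This cannot be extended to any threshold at or above $1/\rho$. In a cartesian fibration a guarantee may be used any number of times, so a proof for a network also applies to networks built from several copies of its components. Our linear networks are stable, but some of these larger networks are not asymptotically stable. In this sense slack pays for guarantees which cannot be copied.

\medskip
\noindent\textbf{Related work.}
Slack, the lexicographic order on $T\R$ and fibrations of tangencies are from \cite{CM}, which builds on \cite{LM}. Max-type Lyapunov functions for networks are due to Jiang, Mareels and Wang \cite{JMW} and Dashkovskiy, R\"uffer and Wirth \cite{DRW10}; see \cite{JL} for a recent survey. Ito, Dashkovskiy and Wirth \cite{IDW} compare max- and sum-type constructions from given dissipation inequalities, whereas we optimize over all certificates for given dynamics. The closest result to Theorem~\ref{thm:linearize} is that of R\"uffer and Ito \cite{RI}, who obtain a sum-type Lyapunov function under the conditions for a max-type one. We obtain in addition exponential decay at any rate together with arbitrarily small linear gains, by a rescaling in the tradition of \cite{ST,PW}. Weighting by a Perron vector, as in Theorem~\ref{thm:gap}, is standard for linear gains \cite{DRW07}. Our unfoldings are graph fibrations, used for dynamical systems in \cite{DL}, and impossibility proofs by covering go back to Angluin \cite{Angluin}. Extracting entropy from the endpoint of an $\ell^p$ inequality is an idea of Hirschman \cite{Hirschman}. We have not found the spectrum \eqref{eq:spectrum}, the entropy formula or the threshold for cartesian fibrations in the literature.

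\section{Slack as an invariant of networks}\label{sec:slack}

\subsection{A review of certified ODEs}

\begin{convention}
Spaces are Euclidean and pointed by $0$, and maps between them preserve $0$. A map is \textbf{regular} if it is $C^1$ with locally Lipschitz derivative. A \textbf{storage function} is continuous, nonnegative, radially unbounded, and zero exactly at $0$. We write $\K_\infty$ for the increasing homeomorphisms of $[0,\infty)$, and $\K_\infty^0=\K_\infty\cup\{0\}$. This is the global version of the setting of \cite[\S4]{CM}, except that we do not ask maps between spaces to be definite, so that projections are allowed.

Throughout, $G$ is a directed graph on $\{1,\dots,n\}$ without self-loops or multiple edges. We write $N(i)$ for the set of $j$ with an edge $j\to i$, and $\rho$ for the spectral radius of the adjacency matrix. Cycles are directed and simple.
\end{convention}

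A strongly connected graph with at least one edge is either a cycle, with $\rho=1$, or has a vertex with two incoming edges, in which case $\rho>1$ by Perron--Frobenius. Thus $\rho\le1$ exactly when no two distinct cycles of $G$ share a vertex.

\begin{definition}
A \textbf{box} is an open ODE $\dot x=u(x,a)$, $o=v(x)$, where $u:X\times A\to X$ is locally Lipschitz and $v:X\to O$ is regular. A \textbf{network} $\Net$ on $G$ consists of boxes $(u_i,v_i)$ with spaces $X_i,A_i,O_i$, a space $A$ of outer inputs, and a locally Lipschitz \textbf{wiring}
\[
  w^\sharp:O_1\times\dots\times O_n\times A\to A_1\times\dots\times A_n
\]
whose component $w_i^\sharp(o,a)$ depends only on $a$ and on the $o_j$ with $j\in N(i)$.
\end{definition}

The wiring is the backward part of a lens. Its forward part, the outer observation, plays no role in the slack, and we take it to be the map to $\R^0$.

\begin{definition}[{after \cite[\S\S4.2--4.3]{CM}}]
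A \textbf{certificate} for $\Net$ consists of regular storage functions $\varphi_i$ on $X_i$ and $\gamma_i$ on $O_i$, storage functions $\alpha_i$ on $A_i$ and $\alpha$ on $A$, and slacks $\lambda_i,\kappa\in\K_\infty^0$, satisfying \eqref{box} and \eqref{wire} everywhere. Its \textbf{total slack} is $\lambda=\kappa+\sum_i\lambda_i$. It is \textbf{admissible} if $\id-\lambda\in\K_\infty$.
\end{definition}

An admissible certificate proves that the network is ISS. As in the ISS form of \cite[\S4.3]{CM}, the assumption of a box depends on its input and not on its output. Certified wirings compose by adding their slacks, so a nested derivation flattens to a single certificate with the same total slack.

\subsection{Least slack and small gain}

\begin{definition}
The \textbf{least slack} $s(\Net)\in[0,\infty]$ is the infimum of all $c>0$ such that $\Net$ has a certificate with total slack $\lambda\le c\cdot\id$. The infimum need not be attained.
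\end{definition}

We will compare it with the hypothesis of the Lyapunov small-gain theorem.

\begin{definition}\label{def:sg}
A \textbf{small-gain certificate} for $\Net$ consists of regular storage functions $V_i$ on $X_i$ and $g_i$ on $O_i$, storage functions $b_i$ on $A_i$ and $b$ on $A$, and $\sigma_i\in\K_\infty$, such that $g_i\circ v_i\le V_i$ and
\begin{gather}
  x\ne0\ \text{ and }\ \sigma_i(b_i(a))\le V_i(x)\quad\Longrightarrow\quad\de V_i(u_i(x,a))<0,\label{eq:sg1}\\
  b_i(w_i^\sharp(o,a))\le\max\big\{b(a),\ \max\nolimits_j\sigma_j^{-1}(g_j(o_j))\big\}.\label{eq:sg2}
\end{gather}
\end{definition}

\begin{remark}
In \cite{DRW10}, each box reads the outer input and the states of its neighbours, and has an ISS Lyapunov function $V_i$. The small-gain condition on the gain operator $\overline\Gamma$ is used to find $\sigma_i,\chi\in\K_\infty$ with $\overline\Gamma(\sigma(r),\chi(r))<\sigma(r)$ for $r>0$. If the $V_i$ are regular, this gives a small-gain certificate: take $g_i=V_i$ and $b=\chi^{-1}(|\cdot|)$, and let $b_i$ be the maximum of $b$ and the $\sigma_j^{-1}\circ V_j$ for $j\in N(i)$.
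\end{remark}

\section{Stability logics from fibrations of tangencies}\label{sec:logics}

We now say what it would mean to replace slack by a lens construction. The proofs for this section are in Appendix~\ref{app:logics}.

Let $\cat B$ be the category of spaces and regular maps. Let $\cat E$ be the category of trivial bundles $O\times A\to O$, whose maps $(f,f_\sharp)$ have $f:O\to O'$ regular and $f_\sharp:O\times A\to A'$ locally Lipschitz. The projection $\pi:\cat E\to\cat B$ is a fibration, and the tangent bundle is a section $T$ of it.

A fibration of tangencies over $(\pi,T)$ \cite[Lemma~3.5]{CM} is a fibration $\cat P\pi:\cat{PE}\to\cat{PB}$ with a section $\Lift$, together with fibrations $p_{\cat B}:\cat{PB}\to\cat B$ and $p_{\cat E}:\cat{PE}\to\cat E$ which commute with the projections and the sections. The functor $p_{\cat E}$ must send chosen $\cat P\pi$-lifts to chosen $\pi$-lifts, and $\Lift$ must be cartesian. We call the objects of $\cat{PB}$ \emph{predicates} and those of $\cat{PE}$ \emph{contracts}. A lens $I\lensto J$ of contracts is a span $I\leftarrow Z\to J$ whose left leg is $\cat P\pi$-vertical and whose right leg is $\cat P\pi$-cartesian. It lies over a lens in $\cat E$; in particular, a lens $\Lift\varphi\lensto J$ lies over a box.

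\begin{definition}\label{def:logic}
A \textbf{logic} is a symmetric monoidal fibration of tangencies over $(\pi,T)$, with a class of \textbf{designated} predicates and a class of designated contracts, each closed under the monoidal product $\parallel$.
\begin{enumerate}
\item It is \textbf{cartesian} if $\parallel$ is the categorical product in $\cat{PB}$ and in $\cat{PE}$.
\item It is \textbf{sound} if, for every lens $\Lift\varphi\lensto J$ with $\varphi$ and $J$ designated, the underlying box with input $0$ is asymptotically stable at the origin.
\item It \textbf{proves} $\Net$ if there are lenses $\Lift\varphi_i\lensto I_i$ over the boxes and $I_1\parallel\dots\parallel I_n\lensto J$ over the wiring, with the $\varphi_i$ and $J$ designated.
\end{enumerate}
\end{definition}

Cartesian products are the default assumption on monoidal tangencies in \cite[Definition~3.1]{CM}. Apart from this, Definition~\ref{def:logic} asks very little. Predicates need not be real functions, and the inner contracts $I_i$ are unrestricted.

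Capucci and Myers order $T\R$ lexicographically to make $\varphi\mapsto(\varphi,\de\varphi+\varphi)$ monotone. They set the resulting fibration aside, because reindexing along a strict inequality erases the derivative \cite[Appendix~A]{CM}. We keep this behaviour, and use maxima in place of sums.

\begin{construction}[The lexicographic logic]\label{con:lex}
Order $\Omega=[0,\infty)^2$ lexicographically by $\succeq$, and write $\vee$ for maxima. A predicate on $X$ is a maximum $\varphi$ of finitely many nonnegative regular functions vanishing at $0$. A map $(X,\varphi)\to(Y,\psi)$ is a regular $f$ with $\varphi\ge\psi\circ f$. A contract on $O\times A$ is a predicate $\gamma$ on $O$ with any function $\alpha:O\times A\to\Omega$ such that $\alpha(o,a)\succeq(\gamma(o),0)$. A map of contracts is a bundle map with
\[
  \gamma\ge\gamma'\circ f,\qquad\alpha(o,a)\succeq\alpha'(f(o),f_\sharp(o,a)).
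\]
Writing $\de\varphi(x;\xi)$ for the one-sided directional derivative, we put
\[
  (\Lift\varphi)(x,\xi)=\big(\varphi(x),\ 0\vee(\de\varphi(x;\xi)+\varphi(x))\big).
\]
We designate the predicates which are storage functions, and the contracts of the form $[\beta,\gamma](o,a)=(\beta(a)\vee\gamma(o),0)$ with $\beta$ a storage function on $A$.
\end{construction}

\begin{lemma}\label{lem:lex}
Construction~\ref{con:lex} is a sound cartesian logic, and every network that it proves is ISS. It proves $\Net$ whenever there are regular storage functions $\varphi_i,\gamma_i$ and storage functions $\beta_i,\beta$ with
\begin{equation}\label{lex}\tag{LEX}
\begin{cases}
  \gamma_i(v_i(x))\le\varphi_i(x),\\
  \beta_i(a)\le\varphi_i(x)\ \Longrightarrow\ \de\varphi_i(u_i(x,a))+\varphi_i(x)\le0,\\
  \beta_i(w_i^\sharp(o,a))\le\beta(a)\vee\max_j\gamma_j(o_j).
\end{cases}
\end{equation}
\end{lemma}

Thus the erasure of the derivative produces the implication form of an ISS Lyapunov function \cite{SW}, and no slack appears. We next describe a limitation shared by all cartesian logics.

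\begin{definition}
An \textbf{unfolding} of $\Net$ consists of disjoint nonempty finite sets $Q_1,\dots,Q_n$ of copies of the boxes and, for each $q\in Q_i$, a tuple $\theta_q\in\prod_jQ_j$ with $\theta_q(i)=q$. Its dynamics are
\[
  \dot x^q=u_i\big(x^q,\ w_i^\sharp\big((v_j(x^{\theta_q(j)}))_j,\ a^q\big)\big),\qquad q\in Q_i.
\]
Since $G$ has no self-loops, the copies $\theta_q(j)$ with $j\in N(i)$ may be chosen freely. The others do not affect the dynamics.
\end{definition}

\begin{lemma}[Copying]\label{lem:copy}
If a sound cartesian logic proves $\Net$, then every unfolding of $\Net$ with zero inputs is asymptotically stable at the origin.
\end{lemma}

Without cartesian products, additive reasoning becomes available. The next lemma expresses Willems' supply rates \cite{Willems} as a logic.

\begin{lemma}\label{lem:additive}
For each $0<c<1$ there is a sound logic which proves every network that has a certificate with all $\lambda_i=0$ and $\kappa\le c\cdot\id$.
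\end{lemma}

\section{Eliminating slack below the gap}\label{sec:gap}

Slack is eliminated in two steps. We first turn a certificate with little slack into a small-gain certificate, and then rescale that into certificates with as little slack as we like.

The graph enters through one observation. In \eqref{wire}, set $o_j=0$ for $j\notin N(i)$, which does not change $w_i^\sharp$, and drop all but the $i$th term on the left. This gives
\begin{equation}\label{eq:local}
  \alpha_i(w_i^\sharp(o,a))\le\alpha(a)+\kappa\Big(\sum_{j\in N(i)}\gamma_j(o_j)\Big)\qquad\text{for all }o,a.
\end{equation}

\begin{lemma}\label{lem:eliminate}
Let $\Net$ have a certificate of total slack $\lambda$. Suppose that there are $\sigma_i,\delta\in\K_\infty$ such that, with $\Sigma_i=\sum_{j\in N(i)}\sigma_j$,
\begin{equation}\label{eq:path}
  \lambda\circ(\sigma_i\vee\Sigma_i)+2\delta\le\sigma_i\qquad\text{for all }i.
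\end{equation}
Then $\Net$ has a small-gain certificate.
\end{lemma}
\begin{proof}
Take $V_i=\varphi_i$, $g_i=\gamma_i$, $b=\delta^{-1}\circ\alpha$ and $b_i=(\kappa\circ\Sigma_i+\delta)^{-1}\circ\alpha_i$. If $r$ is the right side of \eqref{eq:sg2}, then \eqref{eq:local} gives $\alpha_i(w_i^\sharp(o,a))\le\delta(r)+\kappa(\Sigma_i(r))$, which is \eqref{eq:sg2}. For \eqref{eq:sg1}, write $\varphi_i(x)=\sigma_i(r)$ with $r>0$, and let $b_i(a)\le r$. By \eqref{box}, $\lambda_i+\kappa\le\lambda$ and \eqref{eq:path},
\[
  \de\varphi_i(u_i(x,a))\le-\sigma_i(r)+\lambda_i(\sigma_i(r))+\kappa(\Sigma_i(r))+\delta(r)\le-\delta(r)<0.\qedhere
\]
\end{proof}

The second step says that a nonlinear small-gain certificate becomes a linear one after rescaling. The difficulty is that a single rescaling must serve both in the guarantee of a box and in the assumptions of the boxes which read it. The construction is in Appendix~\ref{app:rescale}.

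\begin{theorem}[Linearization of gains]\label{thm:linearize}
Let $\Net$ have a small-gain certificate, and let $L,\eps>0$. There are smooth $\psi_i\in\K_\infty$ and storage functions $\beta_i,\beta$ such that $\varphi_i=\psi_i\circ V_i$ and $\gamma_i=\psi_i\circ g_i$ satisfy $\gamma_i\circ v_i\le\varphi_i$ and
\begin{equation}\label{eq:linear}
  \de\varphi_i(u_i(x,a))+L\varphi_i(x)\le\eps\beta_i(a),
  \qquad
  \beta_i(w_i^\sharp(o,a))\le\beta(a)\vee\max_j\gamma_j(o_j).
\end{equation}
\end{theorem}

\begin{theorem}[Gap]\label{thm:gap}
For a network $\Net$ on $G$, the following are equivalent:
\begin{enumerate}
\item[(a)] $s(\Net)=0$;
\item[(b)] $s(\Net)<1$ and $\rho\cdot s(\Net)<1$;
\item[(c)] $\Net$ has a small-gain certificate;
\item[(d)] there are regular storage functions $\varphi_i,\gamma_i$ and storage functions $\beta_i,\beta$ satisfying \eqref{lex}.
\end{enumerate}
If $\rho\le1$, they are also equivalent to:
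\begin{enumerate}
\item[(e)] $\Net$ has an admissible certificate.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (a) implies (b), and (d) implies (c) with $\sigma_i=\id$.

Assume (b). Choose a certificate with $\lambda\le c\cdot\id$ and a number $\bar\rho>\max(1,\rho)$ such that $c\bar\rho<1$. Let $D_{ij}$ be $1$ if $j\in N(i)$ and $0$ otherwise. The vector $\xi=\sum_{k\ge0}\bar\rho^{-k}D^k\mathbf 1$ has $\xi_i\ge1$ and $D\xi\le\bar\rho\,\xi$. So \eqref{eq:path} holds with $\sigma_i(r)=\xi_ir$ and $2\delta(r)=(1-c\bar\rho)r$, and Lemma~\ref{lem:eliminate} gives (c).

Assume (c), and apply Theorem~\ref{thm:linearize} with $L=2$ and $\eps<1/n$. If $\beta_i(a)\le\varphi_i(x)$, then $\de\varphi_i(u_i(x,a))+\varphi_i(x)\le(\eps-1)\varphi_i(x)\le0$, which gives (d). Also $\alpha_i=\eps\beta_i$, $\alpha=n\eps\beta$, $\lambda_i=0$ and $\kappa=n\eps\cdot\id$ form an admissible certificate. This gives (e) and, as $\eps\to0$, (a).

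Finally assume (e) and $\rho\le1$. Each vertex then has at most one incoming edge from its own strongly connected component. Order the components so that all edges between them point forwards. Recursively give all vertices of a component $C$ the function
\[
  \sigma_C=(\id-\lambda)^{-1}\circ(U_C+2\,\id),
\]
where $U_C$ is the sum of the $\sigma_j$ over the vertices of earlier components. For $i\in C$ we have $\sigma_i\vee\Sigma_i\le\sigma_C+U_C$. Since $\id-\lambda$ is increasing,
\[
  \lambda\circ(\sigma_C+U_C)\le\sigma_C+U_C-(\id-\lambda)\circ\sigma_C=\sigma_C-2\,\id.
\]
So \eqref{eq:path} holds with $\delta=\id$, and (c) follows.
\end{proof}

\section{Realizing slack by linear networks}\label{sec:entropy}

Inequality \eqref{eq:local} discards all but one term of a sum, so one might expect the bound $1/\rho$ to be wasteful. We show that it is exact on every graph with $\rho>1$. The idea is to arrange that two coordinates which read a common source cannot both be driven at full strength.

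\subsection{Least slack as entropy}

In this subsection $G$ is strongly connected and $n\ge2$. A \textbf{chain on $G$} is a stochastic matrix $P$ with $P_{ij}>0$ exactly when $j\in N(i)$. If $\nu$ is its stationary distribution, its entropy rate is
\[
  h(P)=\sum_i\nu_iH_i,\qquad H_i=-\sum_{j\in N(i)}P_{ij}\log P_{ij}.
\]

\begin{definition}
Let $\F$ be $\R$ or $\mathbb C$, and let $K$ be a disjoint union of nonempty finite sets $K_1,\dots,K_n$. A matrix $W\in\F^{K\times K}$ \textbf{lies over} $P$ if each row $k\in K_i$ has exactly one nonzero entry in each block $K_j$ with $j\in N(i)$, of modulus $P_{ij}$, and no other nonzero entries. We write $jk\in K_j$ for the column of that entry, and $W_{k,jk}=P_{ij}\zeta_{kj}$, calling $\zeta_{kj}$ its \textbf{phase}.

The matrix is \textbf{frustrated} if, whenever the supports of two distinct rows $k,k'$ meet, the ratios $W_{kl}/W_{k'l}$ on their common support do not all have the same argument.
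\end{definition}

For $t\ge0$, let $\Net_{tW}$ be the network with $X_i=O_i=\F^{K_i}$, $A_i=\prod_{j\in N(i)}O_j$ and $A=\R^0$ given by
\[
  \dot x=-x+tW_ia,\qquad v_i=\id,\qquad w_i^\sharp(o)=(o_j)_{j\in N(i)},
\]
where $W_i:A_i\to X_i$ consists of the rows in $K_i$. Its wiring only copies outputs to inputs, so it is a wiring diagram in the literal sense.

\begin{theorem}[Entropy formula]\label{thm:entropy}
If $W$ is frustrated and lies over the chain $P$, then
\[
  s(\Net_{tW})=0\quad\text{for }0\le t<1,\qquad\qquad s(\Net_W)=e^{-h(P)}.
\]
For every $c>e^{-h(P)}$, the network $\Net_W$ has a certificate with $\lambda_i=0$ and $\kappa=c\cdot\id$.
\end{theorem}
\begin{proof}
Write $h=h(P)$.

\emph{Upper bound.} The vector $(H_i-h)_i$ has $\nu$-mean zero and $P$ is irreducible, so this vector lies in the image of $1-P$. Hence there are $m_i>0$ with $\log m_i-\sum_jP_{ij}\log m_j=H_i-h$, that is,
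\begin{equation}\label{eq:weights}
  m_i\prod_{j\in N(i)}(P_{ij}/m_j)^{P_{ij}}=e^{-h}.
\end{equation}
For an even integer $p\ge2$ put $\varphi_i(x)=\gamma_i(x)=m_i\sum_{k\in K_i}|x_k|^p$, and let $\Phi=\sum_i\varphi_i$ on $\F^K$. Let $C_p$ be the least constant with $\Phi(Wz)\le C_p\Phi(z)$ for all $z$. Since $\varphi_i$ is convex,
\[
  \de\varphi_i(x;\,tW_ia-x)+\varphi_i(x)\le\varphi_i(tW_ia).
\]
For any $\eps>0$ we therefore have a certificate with
\[
  \alpha_i(a)=\varphi_i(tW_ia)+\eps\sum_{j\in N(i)}\varphi_j(a_j),\qquad\lambda_i=0,\qquad\kappa=(t^pC_p+n\eps)\cdot\id.
\]
All the upper bounds in the theorem will follow once we show that $\limsup_{p\to\infty}C_p\le e^{-h}$.

For a single row $k\in K_i$, H\"older's inequality gives
\begin{equation}\label{eq:row}
  m_i|(Wz)_k|^p\le c_{i,p}\sum_{j\in N(i)}m_j|z_{jk}|^p,
  \qquad
  c_{i,p}=m_i\Big(\sum_{j\in N(i)}P_{ij}\,(P_{ij}/m_j)^{\frac1{p-1}}\Big)^{p-1}.
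\end{equation}
As $p\to\infty$, the power mean in $c_{i,p}$ tends to the geometric mean, so $c_{i,p}\to e^{-h}$ by \eqref{eq:weights}.

To add up the rows, let $S_k$ be the support of row $k$ and $\|z\|_k=\max_{l\in S_k}|z_l|$. Then $|(Wz)_k|\le\|z\|_k$. Given $0<\tau<1$, call row $k$ \emph{active} at $z$ if $|(Wz)_k|>\tau\|z\|_k$. We claim that, for some $\tau$, distinct rows active at the same $z$ always have disjoint supports. If not, there are rows $k\ne k'$ with meeting supports which are simultaneously active for a sequence $\tau\to1$. Normalize the corresponding vectors on $S_k\cup S_{k'}$ and pass to a limit $z$. Then
\[
  |(Wz)_k|=\|z\|_k,\qquad|(Wz)_{k'}|=\|z\|_{k'},\qquad\|z\|_k\vee\|z\|_{k'}=1.
\]
Say $\|z\|_k=1$. Equality in the triangle inequality forces $|z_l|=1$ on $S_k$, with all $W_{kl}z_l$ of the same argument. As the supports meet, $\|z\|_{k'}=1$ too, and the same holds for $k'$. So $W_{kl}/W_{k'l}$ has constant argument on $S_k\cap S_{k'}$, contradicting frustration.

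Fix such a $\tau$, which does not depend on $p$. Using \eqref{eq:row} on the active rows, and $|(Wz)_k|\le\tau\|z\|_\infty$ on the others, we get
\[
  C_p\le\max_ic_{i,p}+|K|\,\tau^p\,\frac{\max_im_i}{\min_im_i}\ \longrightarrow\ e^{-h}.
\]

\emph{Lower bound.} Suppose that $\Net_W$ has a certificate with $\lambda\le c\cdot\id$ and $0<c<e^{-h}$. For $a\in A_i$ put $y=\varphi_i(W_ia)$ and $y'=\sum_{j\in N(i)}\varphi_j(a_j)$. The vector field of box $i$ vanishes at $x=W_ia$. So \eqref{box}, \eqref{eq:local} and $\gamma_j\le\varphi_j$ give $y\le\lambda_i(y)+\kappa(y')\le c\,(y\vee y')$. Since $c<1$, this means
\begin{equation}\label{eq:static}
  \varphi_i(W_ia)\le c\sum_{j\in N(i)}\varphi_j(a_j).
\end{equation}
Replace each $\varphi_i(x)$ by the average of $\varphi_i(\omega x)$ over the unit scalars $\omega\in\F$. The averages are storage functions and still satisfy \eqref{eq:static}. Define
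\[
  R_i(y)=\min_{k\in K_i}\ \max\{|x_k|:\varphi_i(x)\le y\}.
\]
This is finite because $\varphi_i$ is radially unbounded, and it tends to $\infty$ with $y$.

Fix $y>0$ and $k\in K_i$. For each $j\in N(i)$ choose $a_j$ with $\varphi_j(a_j)\le P_{ij}y/c$ and $|(a_j)_{jk}|\ge R_j(P_{ij}y/c)$. Multiplying $a_j$ by a unit scalar, we may assume $\zeta_{kj}(a_j)_{jk}\ge0$. Then $\varphi_i(W_ia)\le y$ by \eqref{eq:static}, and there is no cancellation in $(W_ia)_k$. As $k$ was arbitrary,
\begin{equation}\label{eq:super}
  R_i(y)\ge\sum_{j\in N(i)}P_{ij}\,R_j(P_{ij}\,y/c).
\end{equation}
Run the Markov chain $i_0=i,i_1,i_2,\dots$ with transition matrix $P$, and put $Y_d=c^{-d}P_{i_0i_1}\cdots P_{i_{d-1}i_d}$. Iterating \eqref{eq:super} gives $R_i(1)\ge\mathbb E[R_{i_d}(Y_d)]$ for all $d$. By the ergodic theorem for irreducible finite chains, $d^{-1}\log Y_d\to-\log c-h>0$ almost surely. So $R_{i_d}(Y_d)\to\infty$ almost surely, and Fatou's lemma gives $R_i(1)=\infty$, a contradiction.
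\end{proof}

\begin{example}
In the ring \eqref{eq:ring}, each $K_i$ is a singleton and $P$ is the simple random walk, so $h=\log2$. Only opposite rows have meeting supports, and their two ratios have opposite signs. The least slack therefore jumps from $0$ to $1/2$ at $t=1$.

Such jumps are not exceptional. Let $P$ be any chain on the complete graph with $n\ge4$ vertices, and $W_{ij}=P_{ij}\zeta_{ij}$ with $\zeta_{ij}$ on the unit circle. Any two rows share at least two columns, so $W$ is frustrated for almost every choice of phases.
\end{example}

Scalar boxes do not suffice for frustration on a sparse graph, but vector-valued boxes do.

\begin{lemma}\label{lem:exist}
If $G$ is strongly connected and is not a cycle, then over every chain $P$ on $G$ lies a frustrated complex matrix whose phases are roots of unity.
\end{lemma}
\begin{proof}
Call $i$ a \emph{junction} if $|N(i)|\ge2$. Every cycle contains a junction: otherwise no other edge enters the cycle, and by strong connectivity it is all of $G$. A \emph{route} is a directed walk of positive length which ends at a junction and has no junction among its interior vertices. Interior vertices cannot repeat, so the set $K_i$ of routes starting at $i$ is finite. It is nonempty by strong connectivity.

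For an edge $j\to i$ and $k\in K_i$, define $jk\in K_j$ to be the edge $j\to i$ itself if $i$ is a junction, and that edge followed by $k$ otherwise. At each junction $i$ pick one $j^*\in N(i)$, and let the phases $\zeta_{kj^*}$, $k\in K_i$, be distinct roots of unity. Let all other phases be $1$.

If $k\in K_i$, then the second vertex of $jk$ is $i$, and $jk$ determines $k$ unless $i$ is a junction. So two distinct rows with meeting supports belong to the same junction $i$, and have the same support. Their ratio is a root of unity other than $1$ in the column $j^*\to i$, and is $1$ in the remaining columns, of which there is at least one.
\end{proof}

Passing to an unfolding removes the frustration.

\begin{lemma}\label{lem:unstable}
If $W$ lies over $P$ and its phases are roots of unity, then $\Net_W$ has an unfolding which is not asymptotically stable.
\end{lemma}
\begin{proof}
Let $\mu$ be the finite group generated by the phases. Take $Q_i=K_i\times\mu$, and $\theta_{(k,\omega)}(j)=(jk,\omega\zeta_{kj})$ for $j\in N(i)$. The coordinates $z_{k,\omega}=\omega\,(x^{(k,\omega)})_k$ satisfy the closed system
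\[
  \dot z_{k,\omega}=-z_{k,\omega}+\sum_{j\in N(i)}P_{ij}\,z_{jk,\,\omega\zeta_{kj}},\qquad k\in K_i.
\]
If they all start at the same nonzero value, however small, they remain there.
\end{proof}

\subsection{The slack spectrum of a wiring diagram}

\begin{theorem}\label{thm:main}
Let $G$ be any finite directed graph without self-loops or multiple edges, with spectral radius $\rho$.
\begin{enumerate}
\item The values in $[0,1)$ of the least slack of networks on $G$ are exactly $0$ and the numbers $c<1$ with $c\rho\ge1$. Each is the least slack of a linear network.
\item For $0<c<1$, there is a sound cartesian logic which proves every network on $G$ with $s(\Net)\le c$ if and only if $c\rho<1$.
\item There is a sound cartesian logic which proves every network on $G$ having an admissible certificate if and only if no two distinct cycles of $G$ share a vertex.
\end{enumerate}
When the logic in (2) or (3) exists, the lexicographic logic is one.
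\end{theorem}
\begin{proof}
Theorem~\ref{thm:gap} excludes all other values in (1). With Lemma~\ref{lem:lex}, it also gives the ``if'' parts of (2) and (3), and the last sentence. The value $0$ is realized by trivial boxes, whose spaces are all $\R^0$.

Now let $c<1$ with $c\rho\ge1$, so that $\rho>1$. Choose a strongly connected component $C$ of spectral radius $\rho$; it is not a cycle. The chains on $C$ form a convex set on which $h$ is continuous. Concentrating each row near one entry makes $h$ arbitrarily small. On the other hand, if $\xi$ is the Perron vector of $C$, then Parry's chain \cite{Parry} $P_{ij}=\xi_j/(\rho\,\xi_i)$ has
\[
  h(P)=\sum_{i,j}\nu_iP_{ij}(\log\rho+\log\xi_i-\log\xi_j)=\log\rho.
\]
So some chain on $C$ has $h(P)=-\log c$. Take $W$ over it from Lemma~\ref{lem:exist}, and extend $\Net_W$ to $G$ by trivial boxes. By Theorem~\ref{thm:entropy}, this linear network has least slack $c$ and has an admissible certificate. By Lemma~\ref{lem:unstable}, with one copy of each trivial box added, it has an unfolding which is not asymptotically stable. By Lemma~\ref{lem:copy}, no sound cartesian logic proves it. This completes (1) and (2), and the choice $c=1/\rho$ completes (3).
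\end{proof}

\begin{remark}
The cartesian hypothesis is essential to this argument. By Theorem~\ref{thm:entropy} and Lemma~\ref{lem:additive}, each network just constructed is proved by some sound logic, which therefore cannot be cartesian.
\end{remark}

\section{Conclusion and Future Work}

We have determined the least slacks below $1$ on every finite wiring graph without self-loops. If no two cycles meet, the slack calculus proves exactly the networks with a small-gain certificate, and a cartesian fibration of tangencies can replace it. If two cycles meet, it proves strictly more, and every additional network has least slack at least $1/\rho$.

Two questions remain open. First, when $\rho>1$ our sharp threshold concerns linear upper bounds on the total slack. Lemma~\ref{lem:eliminate} gives a sufficient condition for eliminating a general nonlinear slack, but we do not know the exact condition. Second, we have treated only global ISS of ODEs. It would be interesting to know whether the supermartingale certificates proposed in \cite[\S5]{CM} have a similar gap.

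\appendix

\section{Construction of the rescalings}\label{app:rescale}

\begin{proof}[Proof of Theorem~\ref{thm:linearize}]
Write $\dot V_i(x,a)=\de V_i(u_i(x,a))$ and $\ell_i=\sigma_i^{-1}\circ V_i$. We build $\psi_i$ as a sum with one term for each scale, weighted so that each scale pays for the errors of all those below it.

\smallskip\noindent\textbf{1. The scales.}
Every $r>0$ is interior to a compact interval $I\subset(0,\infty)$ such that, for all $i$, we have $\dot V_i(x,a)<0$ whenever $\ell_i(x)\in I$ and $b_i(a)\le\max I$. Otherwise, shrinking $I$ and using compactness of sublevel sets, we would find $i,x,a$ with $\ell_i(x)=r$, $b_i(a)\le r$ and $\dot V_i(x,a)\ge0$, contrary to \eqref{eq:sg1}.

By the Lebesgue number lemma, a fine enough subdivision of each $[2^q,2^{q+1}]$, $q\in\Z$, gives a strictly increasing sequence $(r_k)_{k\in\Z}$, with limits $0$ and $\infty$, such that each $[r_k,r_{k+2}]$ lies in one of these intervals. By compactness again, there are smooth functions $\eta_i:(0,\infty)\to(0,1]$ such that, for all $k$,
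\begin{equation}\label{eq:margin}
  r_k\le\ell_i(x)\le r_{k+1}\ \text{ and }\ b_i(a)\le r_{k+2}
  \quad\Longrightarrow\quad\dot V_i(x,a)\le-\eta_i(V_i(x)).
\end{equation}

\smallskip\noindent\textbf{2. The terms.}
Let $\psi_{ik}(y)=0$ for $0\le y\le\sigma_i(r_k)$, and
\[
  \psi_{ik}(y)=d_{ik}\exp\Big(\int_1^y\frac{L}{\eta_i}-\frac1{y-\sigma_i(r_k)}\Big)\qquad\text{for }y>\sigma_i(r_k).
\]
These functions are smooth, nondecreasing and unbounded, and $\eta_i\psi_{ik}'\ge L\psi_{ik}$ on $(0,\infty)$. Choose $d_{ik}>0$ so small that the derivatives of $\psi_{ik}$ of orders $0,\dots,|k|$ are bounded by $1$ on $[0,|k|]$. Then, on any compact interval, the derivatives of any fixed order are bounded uniformly in $k$. Hence
\[
  M_k=\sup\big\{\psi_{il}'(V_i(x))\,\dot V_i(x,a)+L\psi_{il}(V_i(x))\ :\ 1\le i\le n,\ l\in\Z,\ \ell_i(x)\le r_{k+1},\ b_i(a)\le r_{k+3}\big\}
\]
is finite and nonnegative. Also $\mu_k=\min_j\psi_{j,k+1}(\sigma_j(r_{k+2}))$ is positive.

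\smallskip\noindent\textbf{3. The weights.}
Define $c_k>0$ for all $k\in\Z$ by $c_0=1$ and $c_{k+1}/c_k=2\vee\big(2M_k/(\eps\mu_k)\big)$. Then $\sum_{l\le k}c_l\le2c_k$. Put
\[
  \psi_i=\sum_{k\in\Z}c_k\psi_{ik},\qquad\Psi=\min_j\psi_j\circ\sigma_j,\qquad\beta_i=\Psi\circ b_i,\qquad\beta=\Psi\circ b.
\]
On a compact subinterval of $[0,\infty)$, the terms with large $k$ vanish and the remaining series converges uniformly with all its derivatives. So $\psi_i$ is smooth. It is unbounded, $\psi_i(0)=\psi_i'(0)=0$, and $\psi_i'>0$ on $(0,\infty)$. Thus $\psi_i,\Psi\in\K_\infty$, and $\varphi_i,\gamma_i$ are regular storage functions with $\gamma_i\circ v_i\le\varphi_i$.

\smallskip\noindent\textbf{4. The estimates.}
Applying $\Psi$ to \eqref{eq:sg2} gives the second inequality of \eqref{eq:linear}, because $\Psi\circ\sigma_j^{-1}\le\psi_j$. The left side of the first inequality is
\[
  E=\psi_i'(V_i(x))\,\dot V_i(x,a)+L\psi_i(V_i(x)),
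\]
which vanishes at $x=0$. For $x\ne0$, choose $q$ with $r_q<\ell_i(x)\le r_{q+1}$. If $b_i(a)\le r_{q+2}$, then $E\le0$ by \eqref{eq:margin} and $\eta_i\psi_i'\ge L\psi_i$. Otherwise $r_{k+2}<b_i(a)\le r_{k+3}$ for some $k\ge q$. The terms $\psi_{il}$ with $l>k$ vanish at $V_i(x)$ together with their derivatives, and so
\[
  E\le\sum_{l\le k}c_lM_k\le2c_kM_k\le\eps\,c_{k+1}\mu_k\le\eps\,\Psi(r_{k+2})\le\eps\beta_i(a).\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:logics}}\label{app:logics}

\begin{proof}[Proof of Lemma~\ref{lem:lex}]
The forgetful functors $p_{\cat B}$ and $p_{\cat E}$ are fibrations with lifts given by precomposition, and $\cat P\pi$ preserves these lifts. For $\cat P\pi$ itself, lift $f:(O,\gamma)\to(O',\gamma')$ at a contract $\alpha'$ on $O'\times A'$ to the contract on $O\times A'$ given by
\begin{equation}\label{eq:reindex}
  (f^*\alpha')(o,a)=(\gamma(o),0)\vee\alpha'(f(o),a).
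\end{equation}
This lies over the chosen $\pi$-lift. To see that it is cartesian, take a map $(\gamma_0,\alpha_0)\to(\gamma',\alpha')$ over $f\circ g$, with $g$ a map of predicates. It factors uniquely in $\cat E$. The factor is a map of contracts because $\alpha_0\succeq(\gamma_0,0)\succeq(\gamma\circ g,0)$.

Products of predicates and of contracts are given by $\vee$, and the terminal objects by zero. Precomposition and \eqref{eq:reindex} commute with these products. So all three fibrations are cartesian monoidal.

Directional derivatives of predicates have three elementary properties:
\begin{enumerate}
\item $\de(\psi\circ f)(x;\xi)=\de\psi(f(x);\de f_x\xi)$ for regular $f$.
\item If $\varphi\ge\psi$ and $\varphi(x)=\psi(x)$, then $\de\varphi(x;\xi)\ge\de\psi(x;\xi)$.
\item The derivative of $\varphi\vee\psi$ at $x$ is that of the function which is larger at $x$, or the larger of the two derivatives if $\varphi(x)=\psi(x)$.
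\end{enumerate}
They show, in turn, that $\Lift$ commutes with precomposition, is monotone for $\succeq$, and preserves $\vee$. Also $\Lift0=(0,0)$. So $\Lift$ is a cartesian, product-preserving section over $T$. Both designated classes are closed under products, and we have a cartesian logic.

By \eqref{eq:reindex}, a box $(u,v)$ underlies a lens $\Lift\varphi\lensto[\beta,\gamma]$ exactly when $\gamma\circ v\le\varphi$ and
\[
  \big(\varphi(x)\vee\beta(a),\,0\big)\succeq\big(\varphi(x),\ 0\vee(\de\varphi(x;u(x,a))+\varphi(x))\big).
\]
This inequality is automatic if $\beta(a)>\varphi(x)$, and otherwise it says that $\de\varphi(x;u(x,a))\le-\varphi(x)$. Along a solution with bounded input, $\varphi(x(t))$ is locally Lipschitz with derivative $\de\varphi(x;\dot x)$ almost everywhere. Hence $\varphi(x(t))\le e^{-t}\varphi(x(0))\vee\sup\beta(a(\cdot))$. For a storage function $\varphi$ this gives ISS, and in particular soundness.

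The first two lines of \eqref{lex} thus give lenses $\Lift\varphi_i\lensto[\beta_i,\gamma_i]$ over the boxes. By \eqref{eq:reindex}, the third gives a lens $\prod_i[\beta_i,\gamma_i]\lensto[\beta,0]$ over the wiring.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:copy}]
The functors $\cat P\pi$, $p_{\cat B}$ and $p_{\cat E}$ are strict monoidal between cartesian monoidal categories, so they preserve projections and pairings. Let the proof of $\Net$ consist of lenses $\Lift\varphi_i\lensto I_i$ and a span
\[
  \textstyle\prod_iI_i\xleftarrow{\ l\ }Z\xrightarrow{\ r\ }J,
\]
where we may take $r$ to be a chosen lift. Put $\Gamma_i=\cat P\pi(I_i)$ and $\Gamma=\prod_i\Gamma_i$, and let $f=\cat P\pi(r)$, which has domain $\Gamma$.

Given an unfolding, let $Q$ be the union of the $Q_i$, and write $i(q)=i$ for $q\in Q_i$. Put $\widetilde\Gamma=\prod_{q\in Q}\Gamma_{i(q)}$. Let $e_q:\widetilde\Gamma\to\Gamma$ be the map whose $j$th component is the projection $\mathrm{pr}_{\theta_q(j)}$. Let $\tilde r:\widetilde Z\to J^Q$ be the chosen cartesian lift of $\langle f\circ e_q\rangle_{q\in Q}$. The map $\mathrm{pr}_q\circ\tilde r$ lies over $f\circ e_q$. Since $r$ is cartesian, it factors as $r\circ\tilde e_q$ with $\tilde e_q:\widetilde Z\to Z$ over $e_q$. Define
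\[
  \tilde l=\big\langle\mathrm{pr}_{i(q)}\circ l\circ\tilde e_q\big\rangle_{q\in Q}:\ \widetilde Z\to\textstyle\prod_qI_{i(q)}.
\]
Its $q$th component lies over $\mathrm{pr}_{i(q)}\circ e_q$, which equals $\mathrm{pr}_q$ because $\theta_q(i(q))=q$. So $\tilde l$ is vertical, and $(\tilde l,\tilde r)$ is a lens $\prod_qI_{i(q)}\lensto J^Q$.

Under $p_{\cat E}$, the map $\tilde e_q$ becomes $(o,a)\mapsto((o^{\theta_q(j)})_j,a^q)$. This lens therefore lies over the wiring of the unfolding. Compose it with the parallel product of the lenses $\Lift\varphi_{i(q)}\lensto I_{i(q)}$. The result is a lens $\Lift(\prod_q\varphi_{i(q)})\lensto J^Q$ over the unfolding. Its predicate and contract are designated, so soundness applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:additive}]
A predicate is a nonnegative regular function vanishing at $0$, marked either \emph{exact} or \emph{inexact}. A map $\varphi\to\psi$ into an inexact predicate is a regular $f$ with $\varphi\ge\psi\circ f$. A map into an exact predicate must have an exact source and satisfy $\varphi=\psi\circ f$. A contract is a predicate on $O$ together with a function $\alpha:O\times A\to[-\infty,\infty)$. A map of contracts is a bundle map, over a map of predicates, with $\alpha(o,a)\ge\alpha'(f(o),f_\sharp(o,a))$. All three fibrations have lifts given by precomposition, which for $p_{\cat B}$ and $p_{\cat E}$ keeps the mark. The monoidal product adds functions, and is exact when both factors are. The unit is the exact zero predicate.

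Put $\Lift\varphi=\de\varphi+(1-c)\varphi$ for exact $\varphi$, and $\Lift\varphi=-\infty$ for inexact $\varphi$. This is functorial and cartesian, by the chain rule for exact targets and trivially for inexact ones. It is monoidal because $\de$ is additive and $-\infty$ is absorbing.

Designate the exact storage functions, and the contracts with $\alpha(o,0)\le0$ for all $o$. Both classes are closed under sums. A lens $\Lift\varphi\lensto J$ with $\varphi$ and $J$ designated gives $\de\varphi(u(x,0))\le-(1-c)\varphi(x)$, so the logic is sound.

Given a certificate as in the statement, mark the $\varphi_i$ exact. Let $I_i$ be the contract $\alpha_i(a)-c\gamma_i(o)$ over the inexact predicate $\gamma_i$, and let $J$ be the contract $\alpha(a)$ over the inexact predicate $0$. Then \eqref{box} gives lenses $\Lift\varphi_i\lensto I_i$, and \eqref{wire} gives a lens $I_1\parallel\dots\parallel I_n\lensto J$.
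\end{proof}

\end{document}
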